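\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{Assumption}[thm]{Assumption}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\lb}{\bar\lambda}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A speed limit for the penalty in ADMM for community detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Sun and Dai minimize a quadratic over binary vectors by the alternating direction method of multipliers (ADMM), multiplying the penalty by a factor $\alpha>1$ at every step. We ask how large $\alpha$ can be if the method is to find a planted partition from a random start. In the stochastic block model with $n$ nodes and logarithmic degrees, there is a sharp threshold at $\log\alpha=c_1/\log n$, where $c_1$ is an explicit dilogarithmic function of the initial penalty. Above it, and hence for every fixed $\alpha$, the method returns a random guess. Below it, some iterate labels almost all nodes correctly. For a range of slower rates, intermediate iterates achieve exact recovery down to the information-theoretic limit, while the final output needs a strictly stronger signal, which we determine. Finally, holding the penalty constant before letting it grow makes the output itself exact down to the information-theoretic limit, in an asymptotically optimal number of iterations.
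\end{abstract}

\section{INTRODUCTION}

Splitting a graph on $n$ nodes into two communities leads to the problem
\begin{equation}\label{eq:main}
\begin{array}{ll}
\text{minimize} & x^TCx\\
\text{subject to} & x\in\{+1,-1\}^n,
\end{array}
\end{equation}
where the symmetric matrix $C$ encodes the graph. Sun, Sun and Dai \cite{SSD} apply ADMM to \eqref{eq:main} with penalties $\rho_k=\alpha^k\rho_0$. Their convergence theorem for the vector form needs $\rho_0$ to be large. They remark that starting with a small $\rho_0$ works better in practice, and they report perfect recovery on simulated graphs.

This suggests a question: \emph{how fast can the penalty grow before the method stops finding the communities?} We find the exact rate.

\subsection{Notation}
We write $A$ for the adjacency matrix and $\ones$ for the all-ones vector. We set $Q=-2C$ and let $\lambda_1$ be the largest eigenvalue of $Q$. The function $\sign$ acts entrywise, with $\sign(0)=1$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$. A random quantity is $o(1)$ if it tends to zero in probability.

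\subsection{Community detection}
Let $n$ be even, and let $\sigma\in\{\pm1\}^n$ satisfy $\ones^T\sigma=0$. In the stochastic block model, distinct nodes $i,j$ are joined independently, with probability $p$ if $\sigma_i=\sigma_j$ and $q$ otherwise. Throughout, $a>b>0$ are fixed and
\[
p=\frac{a\log n}{n},\qquad q=\frac{b\log n}{n},\qquad C=\frac{p+q}{2}\ones\ones^T-A.
\]
This is the matrix used in \cite{SSD}. Put $\lb=n(p-q)$. Then $\lambda_1=(1+o(1))\lb$.

The \emph{overlap} of $y\in\{\pm1\}^n$ is $|\sigma^Ty|/n$, and a random guess has overlap $o(1)$. \emph{Exact recovery} means $y=\pm\sigma$. It is possible w.h.p.\ if
\begin{equation}\label{eq:IT}
(\sqrt a-\sqrt b)^2>2,
\end{equation}
and impossible if the inequality is reversed \cite{ABH,MNS}.

\subsection{Semidefinite and spectral relaxations}
The limit \eqref{eq:IT} is attained by the semidefinite relaxation \cite{HWX} and by its rank-two factorization \cite{McR}. It is also attained by the signs of an eigenvector \cite{AFWZ}, and by power iterations followed by projected power iterations \cite{WZS}. These results do not describe ADMM, which rounds at every step and has no spectral initialization. We do use two ideas from \cite{AFWZ}: the leave-one-out method, and the entrywise approximation of the eigenvector by $A\sigma$.

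\subsection{ADMM for nonconvex optimization}
ADMM with projection onto a discrete set is a standard heuristic \cite{Boyd,TMBB}. The quality of nonconvex ADMM is known from experiments to depend on the penalty \cite{Xu}. The convergence theory \cite{LP,TP,SSD,Sun} takes the penalty large enough that a merit function decreases.

The closest result on solution quality that we know is due to Huang, Singhania, Sanjabi, Mitra and Razaviyayn \cite{HSSMR}. For a large constant penalty, they show that limit points are fixed by a projected gradient step and are no worse than the starting point. In our setting, the hypotheses of both \cite{HSSMR} and \cite{SSD} force $\rho_0>2\lambda_1$.

We show that in this range the method learns nothing about $\sigma$. Recovery takes place at smaller penalties, where the iteration is unstable, so we follow the trajectory directly. To our knowledge this gives the first recovery guarantee for this ADMM, and the first sharp bound on its penalty growth. Two classical ideas guide the analysis. Integrating a growth rate along a slowly moving parameter comes from the theory of delayed bifurcations \cite{Nei,Bae}. Treating coordinates as relays driven by a common field comes from the Preisach model of hysteresis \cite{May}.

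\section{GEOMETRIC SCHEDULE}

Algorithm \ref{alg} is the vector form of \cite{SSD}, written for a general sequence of penalties. We work in exact arithmetic and omit the stopping test.

\begin{algorithm}
\caption{ADMM for solving \eqref{eq:main}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $C$, penalties $0<\rho_0\le\rho_1\le\cdots$
\State \textbf{Initialize:} $x^0,\mu^0$ as independent standard Gaussian vectors
\For{$k=0,1,\dots$}
\State $y^{k+1}=\sign(x^k+\mu^k/\rho_k)$
\State $x^{k+1}=(\rho_kI-Q)^{-1}(\rho_ky^{k+1}-\mu^k)$
\State $\mu^{k+1}=\mu^k+\rho_k(x^{k+1}-y^{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Structure of the Subproblems}
The $x$-subproblem is strongly convex exactly when $\rho_k>\lambda_1$. We also allow smaller penalties, for which line 5 returns its stationary point. Lines 5 and 6 give $\mu^k=Qx^k$ for $k\ge1$, and therefore
\begin{equation}\label{eq:res}
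x^{k+1}-y^{k+1}=-Q(\rho_kI-Q)^{-1}(x^k-y^{k+1}).
\end{equation}
If $\rho_k\to\infty$, the matrix in \eqref{eq:res} tends to zero. Then $x^k$ is bounded, $x^k-y^k\to0$, and $y^k$ is eventually constant. We call its final value $y^\infty$ the \emph{output}.

Along the leading eigenvector of $Q$, the matrix in \eqref{eq:res} acts as multiplication by $m_k$, where
\[
s_k=\frac{\rho_k}{\lambda_1},\qquad m_k=\frac1{1-s_k},\qquad \Gamma(k,l)=\prod_{k\le j<l}m_j,\qquad G_k=|\Gamma(0,k)|.
\]
The \emph{gain} $G_k$ increases while $s_k<2$ and decreases afterwards.

\subsection{Recovery Analysis}

\begin{Assumption}\label{ass}
The penalties, the graph and the initial vectors are independent, and $\rho_0/\lb\to u$ for a constant $u\in(0,\infty)\setminus\{1\}$. Moreover, $\inf_k|s_k-1|\ge(\log n)^{-2}$ w.h.p.
\end{Assumption}

The last condition keeps line 5 away from a singular system. It is automatic if $u>1$. If $u<1$ and $\rho_k=\alpha^k\rho_0$ with $\log\alpha\asymp1/\log n$, it holds once $\rho_0$ is multiplied by $\alpha^U$, with $U$ uniform on $[0,1]$.

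\begin{thm}\label{thm:frozen}
Let Assumption \ref{ass} hold and let $\omega_n\to0$. Then $y^1$ and $y^2$ have overlap $o(1)$. W.h.p., $y^{k+1}=y^2$ for every $k\ge1$ such that $\max_{l\le k}G_l\le\omega_n\sqrt n$.
\end{thm}
\begin{proof} See section \ref{sec:geo} in the appendix. \end{proof}

In particular, if $\rho_0\ge2\lambda_1$ then $G_k\le1$, and every iterate has overlap $o(1)$.

\begin{definition}\label{def:F}
Let
\[
F(s)=-\int_0^s\log|1-t|\,\frac{dt}{t}=\operatorname{Re}\operatorname{Li}_2(s),\qquad c_1=2\big(F(2)-F(\min\{u,2\})\big).
\]
The function $F$ increases on $(0,2)$ to $F(2)=\pi^2/4$, and then decreases to $-\infty$. For $0<c<c_1$, define $s_e\in(u,2)$ and $s_*>2$ by
\[
F(s_e)=F(s_*)=F(u)+c/2 .
\]
\end{definition}

The gain reaches $\sqrt n$ at the normalized penalty $s_e$, and falls back to that level at $s_*$.

\begin{thm}\label{thm:speed}
Let Assumption \ref{ass} hold with $\rho_k=\alpha^k\rho_0$, where $\log\alpha\cdot\log n\to c\in(0,\infty]$. Fix $\eta>0$. The following hold w.h.p.
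\begin{enumerate}
\item[i.] If $c>c_1$, then $y^k=y^2$ for all $k\ge2$, and every iterate has overlap $o(1)$.
\end{enumerate}
In the remaining parts, suppose that $c<c_1$ and $s_e\ne1$.
\begin{enumerate}
\item[ii.] Put $k_e=c^{-1}\log(s_e/u)\log n$. All iterates before $(1-\eta)k_e$ have overlap $o(1)$, and some iterate before $(1+\eta)k_e$ has overlap $1-o(1)$.
\item[iii.] If $s_e>3/2$, then $\sup_k\|x^k\|_2\le5\sqrt n$.
\item[iv.] If $1/2<s_e<3/2$, then $\sup_k\|x^k\|_2=n^{c_1/(2c)+o(1)}$. If \eqref{eq:IT} also holds, then $y^k=\pm\sigma$ for every $k$ with $s_e+\eta\le s_k\le s_*-\eta$.
\end{enumerate}
\end{thm}
\begin{proof} See section \ref{sec:geo} in the appendix. \end{proof}

\textit{Remark}: Since $F(1)=\pi^2/6$, we have $c_1<\pi^2/6$ for $u>1$, and $c_1\to\pi^2/6$ as $u\downarrow1$. So among runs with $u>1$, whose $x$-subproblems are all convex, the speed limit is
\[
\alpha=1+\frac{\pi^2/6+o(1)}{\log n}.
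\]

In part iv the algorithm reaches the planted partition. Whether it keeps that partition depends on the nodes with the weakest and the strongest signal.

\begin{definition}\label{def:d}
The \emph{margin} of node $i$ is $d_i=2\sigma_i(A\sigma)_i/\lb$. Let $d_-<1<d_+$ be the two solutions of $\mathcal I(d)=1$, where
\[
\mathcal I(d)=\sup_{t\in\mathbb R}\Big\{\frac{a-b}2\,td-\frac a2(e^t-1)-\frac b2(e^{-t}-1)\Big\}.
\]
\end{definition}

The margins asymptotically fill $[d_-,d_+]$ (Lemma \ref{lem:range}). Since $\mathcal I(0)=(\sqrt a-\sqrt b)^2/2$, condition \eqref{eq:IT} says that $d_->0$.

\begin{thm}\label{thm:output}
In the setting of Theorem \ref{thm:speed}.iv, assume \eqref{eq:IT} and put
\[
\tau_+=3+\frac{s_*-1}{\max\{1,\min\{d_+,\,s_*-2\}\}}.
\]
Then the probability that $y^\infty=\pm\sigma$
\begin{enumerate}
\item[i.] tends to $0$ if $d_-<1/\tau_+$;
\item[ii.] stays bounded away from $0$ and $1$ if $1/\tau_+<d_-<s_*/3$;
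\item[iii.] tends to $1$ if $d_->s_*/3$.
\end{enumerate}
\end{thm}
\begin{proof} See section \ref{sec:geo} in the appendix. \end{proof}

\textit{Remark}: Since $\tau_+\le s_*+2$, case i covers a band of parameters just above \eqref{eq:IT}. There, w.h.p., $\Theta(\log n)$ consecutive iterates are exact and the output is not. Case iii needs $s_*<3$, that is, $c>2(F(3)-F(u))$. So within the range of the theorem, a schedule that is too slow fails with probability bounded away from zero, for every $a$ and $b$.

\section{DELAYED SCHEDULE}

The two theorems ask for different speeds. The penalty must stay below $2\lambda_1$ long enough to collect a gain of $\sqrt n$. It should then be very large by the time the residual has decayed. A delay meets both requirements.

Fix $u\in(1,3/2)$, $\alpha>1$ and $D>0$. Let $k_d=\lceil D\log n\rceil$, draw $U$ uniformly from $[0,1]$, and set
\begin{equation}\label{eq:delay}
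\rho_k=\begin{cases}u\lb,&k<k_d,\\ u\lb\,\alpha^{k-k_d+U},&k\ge k_d.\end{cases}
\end{equation}
Algorithm \ref{alg} is otherwise unchanged, and w.h.p.\ every $x$-subproblem is strongly convex.

\subsection{Recovery Analysis}

\begin{thm}\label{thm:delay}
Assume \eqref{eq:IT}, and let
\[
D>D_u:=\frac1{2\log(1/(u-1))}.
\]
Under \eqref{eq:delay}, w.h.p.\ $y^\infty=\pm\sigma$, and $y^k=y^\infty$ from iteration $D\log n+O(\sqrt{\log n})$ on.
\end{thm}
\begin{proof} See section \ref{sec:delay} in the appendix. \end{proof}

\begin{cor}
The constant $D_u$ is optimal. For every $\eta>0$ and every schedule satisfying Assumption \ref{ass} with the same $u$, all iterates before $(D_u-\eta)\log n$ have overlap $o(1)$.
\end{cor}
\begin{proof}
We have $G_k\le(u-1-o(1))^{-k}$, so Theorem \ref{thm:frozen} applies.
\end{proof}

\section{NUMERICAL VALUES}

Table \ref{tab} evaluates the thresholds from their formulas; we report no simulations. Put $c_2=2(F(3/2)-F(u))$ and $c_3=2(F(3)-F(u))$, where $F(3/2)\approx2.3744$ and $F(3)\approx2.3202$. For the tabulated values of $u$, Theorem \ref{thm:speed}.iv applies when $c<c_2$ (and $s_e\neq1$). Case iii of Theorem \ref{thm:output} can occur only in the narrow window $c_3<c<c_2$.

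\begin{table}[h]
\centering
\begin{tabular}{c|ccc}\hline
$u$ & $c_3$ & $c_2$ & $c_1$\\\hline
$1/2$ & 3.476 & 3.584 & 3.770\\
$\downarrow1$ & 1.350 & 1.459 & 1.645\\
$5/4$ & 0.260 & 0.368 & 0.554\\\hline
\end{tabular}
\caption{Critical values of $c=\lim\log\alpha\cdot\log n$.}\label{tab}
\end{table}

The experiments in \cite{Sun} use $\alpha\approx1.05$. At $n=10^4$, the largest block model in \cite{SSD}, this gives $c\approx0.45$. Thus the failure of a fixed $\alpha$ need not be visible at such sizes.

\section{CONCLUSION}

From a random start, binary ADMM finds the communities only if its penalty stays in the unstable range long enough to collect a gain of order $\sqrt n$. For geometric growth this gives a sharp limit on $\alpha$. A delay before the growth makes the output exact down to the information-theoretic limit. Apart from boundary values, two cases of the geometric schedule are only partly settled: $3/2<s_e<2$, and $s_e<1/2$, which needs $u<1/2$. In these cases we prove that some iterate has overlap $1-o(1)$, but we do not decide exact recovery.

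\appendix

\section{Estimates for the random graph}

The letter $K$ denotes constants independent of $n$ and $k$, and bounds on random quantities are understood to hold w.h.p. Write $f=y^1$. This is a uniform sign vector independent of $A$. Define
\[
W=Q/\lb-\sigma\sigma^T/n=2(A-\mathbb EA-pI)/\lb ,
\]
so that $d_i=1+\sigma_i(W\sigma)_i$.

For independent edges with probabilities at most $d/n$, where $d\ge c_0\log n$, one has $\|A-\mathbb EA\|_2\le K\sqrt d$ w.h.p.\ \cite[Theorem 5.2]{LR}. Hence $\|W\|_2\le\theta:=K/\sqrt{\log n}$. All degrees are $O(\log n)$ by Chernoff's bound, so the absolute row sums of $W$ are at most $K$.

These row sums are not small, so $W$ need not contract $\ell_\infty$. We use instead the norm
\[
\|g\|_*=\sup_{j\ge0}\Lambda^j\|W^jg\|_\infty,\qquad \Lambda=8/\min\{u,1\}.
\]
Let $j_*=\lceil2\log n/\log\log n\rceil$. The terms with $j\ge j_*$ are at most $(\Lambda\theta)^j\sqrt n\|g\|_\infty=o(1)\|g\|_\infty$. The other terms are at most $(\Lambda K)^{j_*}\|g\|_\infty$. Thus
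\begin{equation}\label{eq:norm}
\|g\|_\infty\le\|g\|_*\le n^{o(1)}\|g\|_\infty,\qquad \|Wg\|_*\le\|g\|_*/\Lambda .
\end{equation}
We write $o_*(1)$ for a vector whose $*$-norm is $o(1)$.

\begin{lem}\label{lem:loo}
If $g$ is independent of $A$ and $\|g\|_\infty\le1$, then $\|g\|_*\le K$ and $W^2g=o_*(1)$.
\end{lem}
\begin{proof}
Fix $0<\eta<1/\Lambda$. Let $W_{(i)}$ be $W$ with row and column $i$ set to zero, and put $g_{i,l}=W_{(i)}^lg$ for $l\ge1$. This vector is independent of row $i$ and vanishes in coordinate $i$. Let $H_{i,l}=\max\{\|g_{i,l}\|_\infty,\theta^{l-1}\}$.

Condition on $g$ and $W_{(i)}$, with $\|W_{(i)}\|_2\le\theta$. The sum $\sum_j(A-\mathbb EA)_{ij}(g_{i,l})_j$ has terms bounded by $H_{i,l}$ and variance at most $pn\theta^{2l}\le KH_{i,l}^2$. By Bennett's inequality,
\[
|(Wg_{i,l})_i|\le\eta H_{i,l}/4
\]
except with probability $\exp(-\Omega(\log n\log\log n))$. So this bound holds for all $i$ and all $l\le j_*+2$.

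Put $\Delta_l=\max_i\|W^lg-g_{i,l}\|_2$. Since $(g_{i,l})_i=0$, we have $\|W^lg\|_\infty\le\Delta_l$, and hence $\|g_{i,l}\|_\infty\le2\Delta_l$. The row sum and spectral bounds give $\Delta_1\le K$. The vector $(W-W_{(i)})g_{i,l}$ is supported on coordinate $i$, where it equals $(Wg_{i,l})_i$. Therefore
\[
\Delta_{l+1}\le\theta\Delta_l+\tfrac\eta4\max\{2\Delta_l,\theta^{l-1}\}.
\]
By induction, $\Delta_l\le K\eta^{l-1}$ for $l\le j_*+2$. It follows that $\|g\|_*\le K\Lambda$ and $\|W^2g\|_*\le K\eta+o(1)$, and $\eta$ is arbitrary.
\end{proof}

For a small constant $\delta>0$, define the set of atypical nodes
\[
B=\{i:\ |(W\sigma)_i|>\delta\ \text{ or }\ |(Wf)_i|>\delta\}.
\]

\begin{lem}\label{lem:local}
We have $|B|=o(n)$. Moreover, $Wg=o_*(1)$ uniformly over all $g$ supported on $B$ with $\|g\|_\infty\le2$.
\end{lem}
\begin{proof}
Condition on $f$. By Bernstein's inequality, there is $\eps>0$ such that $\mathbb P(i\in B)\le n^{-2\eps}$. We choose $\eps$ so that this remains true with $\delta/2$ in place of $\delta$, and with any fixed set of terms deleted from the two row sums. In particular, $|B|\le n^{1-\eps}$.

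Let $j_0=\lfloor\eps\log n/\log\log n\rfloor$, and fix an integer $K_0>1/\eps$. We claim that no ball of radius $j_0$ in the graph contains $K_0$ nodes of $B$. Otherwise the graph contains a tree with at most $K_0j_0$ edges and $K_0$ marked nodes in $B$, all of whose leaves are marked. Such a tree has maximum degree at most $K_0$.

There are at most $4^l(l+1)^{K_0}$ marked tree shapes with $l$ edges. So, ignoring membership in $B$, the expected number of these trees is at most
\[
\sum_{l\le K_0j_0}4^l(l+1)^{K_0}n^{l+1}p^l=n^{1+\eps K_0+o(1)}.
\]
From each marked row, delete the terms given by tree edges and by pairs of marked nodes. This changes the row sums by $o(1)$. It makes the marked rows independent of each other and of the tree edges. Given the tree, all marked nodes therefore lie in $B$ with probability at most $n^{-2\eps K_0}$. A union bound proves the claim.

Now write $W=2A/\lb-P$, where the entries of $P$ are $O(1/n)$. In the expansion of $W^j$, every product containing $P$ has entries at most $K^j/n$. The remaining product vanishes at pairs of nodes at distance more than $j$. For closer pairs we use $|(W^j)_{il}|\le\theta^j$. This gives
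\[
\|W^jg\|_\infty\le2K_0\theta^j+2(2K)^jn^{-\eps},\qquad 1\le j\le j_0 .
\]
For $j_0<j\le j_*+1$, it follows that $\|W^jg\|_\infty\le K^{j_*}\|W^{j_0}g\|_\infty\le n^{-\eps/2+o(1)}$. Both bounds remain $o(1)$ after multiplication by $\Lambda^j$.
\end{proof}

Let $v$ be the leading eigenvector of $Q$, with $\|v\|_2^2=n$ and $v^T\sigma\ge0$. Put
\[
E=Q/\lambda_1-vv^T/n,\qquad \varphi=Wf,\qquad \lambda=\lambda_1/\lb .
\]
The Weyl and Davis--Kahan inequalities give $\lambda=1+O(\theta)$, $\|E\|_2=O(\theta)$ and $\|v-\sigma\|_2=O(\theta\sqrt n)$.

\begin{lem}\label{lem:E}
\begin{enumerate}
\item[i.] $v=\sigma+W\sigma+o_*(1)$. In particular, $\|v\|_*\le K$ and $\max_i|\sigma_iv_i-d_i|=o(1)$.
\item[ii.] In the $*$-norm, $E$ is bounded, and its restriction to $v^\perp$ has norm at most $u/4$.
\item[iii.] $Ef=\varphi+o_*(1)$. The vectors $E\sigma$, $E\varphi$ and $Eg$ are $o_*(1)$, uniformly over $g$ as in Lemma \ref{lem:local}.
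\end{enumerate}
\end{lem}
\begin{proof}
The eigenvalue equation gives $v=(\sigma^Tv/n)\sum_{j\ge0}\lambda^{-j-1}W^j\sigma$. Part i now follows from \eqref{eq:norm} and Lemma \ref{lem:loo}. For the other parts, use
\[
E=\lambda^{-1}(W+\sigma\sigma^T/n)-vv^T/n .
\]
If $g\perp v$, then $|\sigma^Tg|/n=O(\theta)\|g\|_\infty$, so $\|Eg\|_*\le(1/\Lambda+o(1))\|g\|_*$. This proves ii. Part i gives $E\sigma=o_*(1)$. The vectors $f$, $\varphi$ and $g$ of part iii have inner product $o(n)$ with both $\sigma$ and $v$. So $E$ acts on them as $W$ does, up to $o_*(1)$, and the two previous lemmas apply.
\end{proof}

\begin{lem}\label{lem:range}
The set $\{d_1,\dots,d_n\}$ converges in probability to $[d_-,d_+]$ in Hausdorff distance.
\end{lem}
\begin{proof}
The variable $\sigma_i(A\sigma)_i$ is a difference of independent binomials. Its logarithmic moment generating function, divided by $\log n$, tends to $\frac a2(e^t-1)+\frac b2(e^{-t}-1)$. Chernoff's bound and a union bound exclude margins at a fixed distance from $[d_-,d_+]$.

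Conversely, let $\mathcal I(d)<1-2\eta$ and fix a set of $\lfloor n^{1-\eta}\rfloor$ nodes. W.h.p.\ each of them has $O(1)$ neighbors in this set. Ignoring those edges changes their margins by $o(1)$ and makes them independent. By the G\"artner--Ellis theorem, each then lies in a given neighborhood of $d$ with probability at least $n^{-\mathcal I(d)-o(1)}$. So w.h.p.\ one of them does.
\end{proof}

\section{Recovery analysis for the geometric schedule}\label{sec:geo}

Everything before the proof of Theorem \ref{thm:speed} applies to general schedules satisfying Assumption \ref{ass}. For $k\ge1$ define
\[
\xi_k=\frac{v^Tx^k}n,\quad \beta_k=\frac{v^Ty^k}n,\quad e_k=\xi_k-\beta_k,\quad \kappa_k=1+\frac1{s_k},\quad t_k=\kappa_k\xi_k-\beta_k=\kappa_ke_k+\frac{\beta_k}{s_k}.
\]
Then $|\beta_k|\le1$, and $x^k=y^k+e_kv+g^k$ with $g^k\perp v$. Equation \eqref{eq:res} splits into
\begin{gather}
\xi_{k+1}=m_k(\xi_k-s_k\beta_{k+1}),\qquad\text{equivalently}\qquad e_{k+1}=m_k(\xi_k-\beta_{k+1}),\label{eq:xi}\\
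g^{k+1}=-(s_kI-E)^{-1}E(g^k+y^k-y^{k+1}).\label{eq:g}
\end{gather}
With $\Pi=I-vv^T/n$, the initial values are
\begin{equation}\label{eq:init}
e_1=-m_0\Big(\beta_1-\frac{v^T\mu^0}{n\lambda_1}\Big),\qquad g^1=(s_0I-E)^{-1}\Big(Ef-\frac{\Pi\mu^0}{\lambda_1}\Big).
\end{equation}
Finally, $y^{k+1}=\sign(z^k)$, where
\begin{equation}\label{eq:z}
z^k=(I+Q/\rho_k)x^k=y^k+t_kv+\nu^k,\qquad \nu^k=g^k+E(y^k+g^k)/s_k .
\end{equation}
Since $\|E\|_2=O(\theta)$, both $\|g^k\|_2$ and $\|\nu^k\|_2$ are $o(\sqrt n)$, uniformly in $k$.

We say that $y^l$ has \emph{type} $0$, $1$ or $-1$ if it agrees outside $B$ with $f$, $\sigma$ or $-\sigma$, respectively. In that case $\beta_l$ equals the type up to $o(1)$. The run is \emph{regular up to $k$} if each of $y^1,\dots,y^k$ has a type. Let $\chi_l=1$ for type $0$ and $\chi_l=0$ for the other types, and set $\chi_0=0$.

\begin{lem}\label{lem:relay}
Uniformly over all $k$ up to which the run is regular,
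\[
\nu^k=\Big(\frac{\chi_k}{s_k}+\frac{\chi_k-\chi_{k-1}}{s_{k-1}}\Big)\varphi+o_*(1).
\]
Consequently, $y^{k+1}$ has the type of $y^k$ if $|t_k|\le1-K\delta$, and type $\sign(t_k)$ if $|t_k|\ge1+K\delta$. If $\chi_k=\chi_{k-1}=0$, then uniformly over all nodes, including those in $B$,
\begin{equation}\label{eq:relay}
\sigma_iz_i^k=\sigma_iy_i^k+t_k(d_i+o(1))+o(1).
\end{equation}
\end{lem}
\begin{proof}
Lemma \ref{lem:E} gives $Ey^l=\chi_l\varphi+o_*(1)$ and $E^2y^l=o_*(1)$. It also shows that $(s_lI-E)^{-1}E$ has $*$-norm at most $1/2$ on $v^\perp$. Lemma \ref{lem:loo}, applied to $\mu^0/\|\mu^0\|_\infty$, gives $\mu^0/\lambda_1=o_*(1)$. Hence $g^1=\varphi/s_0+o_*(1)$ and $Eg^1=o_*(1)$.

Applying $E$ to \eqref{eq:g} gives $\|Eg^{l+1}\|_*\le\frac12\|Eg^l\|_*+o(1)$. So $Eg^l=o_*(1)$ uniformly in $l\le k$. Then \eqref{eq:g} gives $g^{l+1}=(\chi_{l+1}-\chi_l)\varphi/s_l+o_*(1)$, and the formula for $\nu^k$ follows. The remaining claims follow from \eqref{eq:z} and Lemma \ref{lem:E}.i, because $|\varphi_i|\le\delta$ and $|d_i-1|\le\delta$ outside $B$.
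\end{proof}

Polynomially many nodes may flip at the first step. The next lemma shows that these flips do not change the initial signal, which has size $n^{-1/2}$.

\begin{lem}\label{lem:first}
The iterate $y^2$ has type $0$, and $y_i^2\varphi_i/s_k\ge-\frac12-o(1)$ for all $i$ and all $k\ge1$. Moreover,
\[
e_2=\Gamma(0,2)N/\sqrt n,\qquad\text{where}\quad N=-v^Tf/\sqrt n+o(1).
\]
\end{lem}
\begin{proof}
We have $t_1=o(1)$, so $z^1=f+(1/s_0+1/s_1)\varphi+o(1)$ entrywise. For small $\delta$, no node outside $B$ flips. A node that flips has $y_i^2\varphi_i>0$. A node that does not flip has $(1/s_0+1/s_1)y_i^2\varphi_i\ge-1-o(1)$. The first two claims follow, since $s_k\ge s_1\ge s_0$.

Next, $e_2=m_1(e_1+\beta_1-\beta_2)$ and $v^T\mu^0/(n\lambda_1)=o(n^{-1/2})$. By \eqref{eq:init}, it remains to prove that $\beta_2-\beta_1=o(n^{-1/2})$.

Condition on the graph and the penalties. Write $z^1=T\zeta$, where
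\[
T=(I+Q/\rho_1)(I-Q/\rho_0)^{-1},\qquad \zeta=f-\mu^0/\rho_0 .
\]
The $\zeta_i$ are independent, symmetric and uniformly sub-Gaussian. Their density is at most the sum of the normal densities with means $\pm1$ and variance $\rho_0^{-2}$. W.h.p.\ $\sign(\zeta)=f$. It therefore suffices to show that the variable
\[
S=\sum_iv_i\big(\sign((T\zeta)_i)-\sign(\zeta_i)\big),
\]
which has mean zero by symmetry, has variance $o(n)$.

The symmetric matrix $T-I$ is a bounded multiple of $vv^T/n$ plus a matrix of spectral norm $O(\theta)$. So its rows have Euclidean norm $O(\theta)$. Also, $T$ is bounded in the $*$-norm by Lemma \ref{lem:E}, so \eqref{eq:norm} gives $\sum_i|T_{il}|\le n^{o(1)}$.

Fix $l$, and put $Z_i=(T\zeta)_i-T_{il}\zeta_l$. We claim that there is $\eps>0$ such that, for distinct $i,i'\ne l$, the density of $(Z_i,Z_{i'})$ on $[-\frac18,\frac18]^2$ is at most $n^{-\eps}$. Indeed, this pair equals $(I+o(1))(\zeta_i,\zeta_{i'})$ plus an independent shift. Given the shift, its density is always $O(\log^2n)$. If both entries of the shift are at most $\frac18$ in modulus, then reaching the square forces $|\zeta_i|\le\frac12$, and the density is $\exp(-\Omega(\log^2n))$. A larger shift has probability $\exp(-\Omega(\theta^{-2}))\le n^{-2\eps}$. This proves the claim. The same argument gives the bound $n^{-\eps}$ for the density of $Z_i$ on $[-\frac18,\frac18]$, and for the probability that term $l$ of $S$ is nonzero.

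Now resample $\zeta_l$. Both of its values lie in $[-2,2]$, except with probability $\exp(-\Omega(\log^2n))$. In that case a term $i\ne l$ can change only if $|Z_i|\le2|T_{il}|$. The mean square change of $S$ is therefore at most
\[
Kn^{-\eps}\Big(1+\sum_i|T_{il}|\Big)^2=n^{-\eps+o(1)} .
\]
The Efron--Stein inequality gives $\operatorname{Var}S\le n^{1-\eps+o(1)}$.
\end{proof}

Since $\|v\|_\infty\le K$, the Berry--Esseen theorem shows that $N$ is asymptotically standard normal, conditionally on the graph and the penalties.

\begin{proof}[Proof of Theorem \ref{thm:frozen}]
Iterates of type $0$ have overlap $o(1)$. Suppose that $y^2=\dots=y^k$. Then \eqref{eq:xi} gives
\begin{equation}\label{eq:linear}
e_k=\Gamma(0,k)N/\sqrt n,\qquad t_k=\kappa_ke_k+o(1).
\end{equation}
By Lemmas \ref{lem:relay} and \ref{lem:first}, $y_i^2z_i^k\ge\frac12-K|t_k|-o(1)$ for every $i$. So there is a constant $\eps_0\in(0,1)$ such that $|e_k|\le\eps_0$ implies $y^{k+1}=y^2$. Since $\omega_nN=o(1)$, the theorem follows by induction.
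\end{proof}

We next follow the run once the gain reaches order $\sqrt n$. For fixed $s\ne1$, put $m=1/(1-s)$ and $\kappa=1+1/s$. The \emph{scalar model} acts on $(\xi,\beta)\in\mathbb R\times\{0,\pm1\}$ by
\begin{equation}\label{eq:model}
t=\kappa\xi-\beta,\qquad \beta'=\begin{cases}\sign(t),&|t|>1,\\ \beta,&|t|\le1,\end{cases}\qquad \xi'=m(\xi-s\beta').
\end{equation}
Lemma \ref{lem:relay} and \eqref{eq:xi} give the following \emph{tracking property}. Consider a fixed number of steps during which $s_k=s+o(1)$. Suppose the run is regular at the start, and its state lies within $o(1)$ of a compact set whose model orbits have $|t|\ne1$ during these steps. Then, for small $\delta$, the run stays regular and follows the model up to $o(1)$.

While $\beta'=0$, the model multiplies $\xi$ by $m$. From the first step with $\beta'\ne0$ on, we have $\beta'=\sign(\xi)$ whenever $\xi\ne0$. So $r=|\xi|$ evolves by
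\[
V(r)=|m|\,|r-s| .
\]

\begin{lem}\label{lem:tent}
Let $s\in(\frac12,\frac32)\setminus\{1\}$. Let $\mathcal O$ be the set of $w$ such that the model orbit of $(w,0)$ has $|\xi_j|\to\infty$ and never has $|t|=1$.
\begin{enumerate}
\item[i.] The set $\mathcal O$ is open and has full measure. On it, $\Psi(w)=\lim_j|\xi_j|/|m|^j$ is positive and locally affine with slope $\pm1$.
\item[ii.] Some interval in $(0,\eps_0)$ lies in $\mathcal O$ up to a countable set, and on it $\Psi$ agrees with an affine map onto an interval of the form $(0,\eps')$.
\end{enumerate}
\end{lem}
\begin{proof}
i) Here $|m|>2$. The map $V$ fixes $r_+=|m|s/(|m|-1)$, and $V(r)-r_+=|m|(r-r_+)$ for $r>r_+$. The points that stay in $[0,r_+]$ for $j$ steps have measure at most $(2/|m|)^jr_+$. So almost every orbit escapes. For each finite sequence of values of $\beta$, the variable $t$ is a nonconstant affine function of $w$. So only countably many $w$ ever give $|t|=1$. Once $|\xi_j|$ is large, $\Psi(w)=(|\xi_j|-r_+)/|m|^j$. This proves i.

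ii) The orbit of $(w,0)$ first has $|t|>1$ when $|\xi|$ exceeds $1/\kappa$. We find a point $w_0$ of $J=(1/\kappa,|m|/\kappa)$ that an iterate of $V$ maps to $r_+$.

If $s<1$, then $r_+=1$. Take $w_0=s-(1-s)(2s-1)$, whose images are $2s-1$ and then $1$. It lies in $J=(\frac s{1+s},\frac s{1-s^2})$ because $s^2>(1-s^2)(2s-1)$. If $s>1$, the successive preimages of $r_+$ given by $r\mapsto s-r/|m|$ converge to $1$. Since $1\in J=(\frac s{1+s},\frac s{s^2-1})$, one of them serves as $w_0$.

The orbit of $w_0$ avoids the corner $s$, because $V(V(s))=|m|s>r_+$. Hence $\Psi(w)=|w-w_0|$ on one side of $w_0$. Finally, $\Psi(w/|m|^j)=\Psi(w)/|m|^j$ for $w\in J$. Taking $j$ large moves the interval into $(0,\eps_0)$.
\end{proof}

We use this lemma as follows. For a constant $\gamma>0$, let $k_0$ be the first index with $G_{k_0}\ge\gamma\sqrt n$. Suppose that $s_{k_0+l}\to s\in(0,2)\setminus\{1\}$ for each fixed $l\ge-1$. Put
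\[
w=\Gamma(0,k_0)N/\sqrt n .
\]
Given the graph and the penalties, $w$ is asymptotically a centered normal variable with standard deviation in $[\gamma,K\gamma]$. If $|w|\le\eps_0$, the proof of Theorem \ref{thm:frozen} shows that $y^2=\dots=y^{k_0}$ and $\xi_{k_0}=w+o(1)$. For small $\gamma$, this event has probability as close to one as we wish.

Suppose also that $s\in(\frac12,\frac32)$. Let $\mathcal O'\subset\mathcal O\cap[-\eps_0,\eps_0]$ be a finite union of compact intervals. It can be chosen so that $\mathbb P(w\in\mathcal O')$ is also as close to one as we wish. Take a large constant $j$ and set $k_1=k_0+j$. On the event $w\in\mathcal O'$, tracking shows that the run is regular up to $k_1$, that $\chi_{k_1-1}=\chi_{k_1}=0$, and that
\begin{equation}\label{eq:escape}
|\xi_{k_1}|=|m|^j\Psi(w)+r_++o(1).
\end{equation}
For $k\ge k_1$, iterating \eqref{eq:xi} gives
\begin{equation}\label{eq:sum}
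\xi_k=\Gamma(k_1,k)\Big(\xi_{k_1}-\sum_{l=k_1}^{k-1}\frac{s_l\beta_{l+1}}{\Gamma(k_1,l)}\Big).
\end{equation}
Constants are always chosen in the order $\gamma$, $\mathcal O'$, $j$, $\delta$, and then $n\to\infty$.

\begin{proof}[Proof of Theorem \ref{thm:speed}]
Let $h=\log\alpha$. The function $-\log|1-s|$ is monotone on each side of $s=1$, and $\log|m_k|\le2\log\log n$. For $c<\infty$ and bounded $s_l$, comparing sums with integrals in the variable $\log s$ gives
\begin{equation}\label{eq:dilog}
\log|\Gamma(k,l)|=\frac{F(s_l)-F(s_k)}h+O(\log\log n).
\end{equation}
For every $c\in(0,\infty]$, the same comparison gives $\sup_kG_k\le n^{c_1/(2c)+o(1)}$.

i) If $c>c_1$, this exponent is below $\frac12$, and Theorem \ref{thm:frozen} applies.

ii) By \eqref{eq:dilog}, $s_{k_0}\to s_e$ and $k_0=(1+o(1))k_e$. On the event $|w|\le\eps_0$, all iterates up to $k_0$ have type $0$. In the model with $s=s_e$ we have $|m|>1$. So for all but countably many $w$, the orbit reaches $\beta=\pm1$ without meeting $|t|=1$. Tracking on a compact set of such $w$ gives an iterate of type $\pm1$ within a bounded number of steps. Its overlap is $1-o(1)$.

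iii) On the same event, $|\xi_k|\le3$ for $1\le k\le k_0$. We show that this persists. Let $k\ge k_0$ and $|\xi_k|\le3$. By \eqref{eq:z} and the Euclidean bounds, $\sigma_iz_i^k=\sigma_iy_i^k+t_k+o(1)$ for all but $o(n)$ nodes. By symmetry, assume $t_k\ge0$. Fix a small $\eta'>0$, and recall that $\xi_k=(t_k+\beta_k)/\kappa_k$.
\begin{itemize}
\item If $t_k>1+\eta'$, then $\beta_{k+1}=1-o(1)$ and $0<\xi_k\le3<2s_k$.
\item If $t_k<1-\eta'$, then $\beta_{k+1}=\beta_k+o(1)$, and $|\xi_k-s_k\beta_k|=|t_k/\kappa_k-(s_k-1/\kappa_k)\beta_k|\le s_k$.
\item Otherwise, $\beta_k-o(1)\le\beta_{k+1}\le1$, while $\xi_k-s_k\beta_k\le s_k+\eta'$ and $\xi_k-s_k\ge-s_k-\eta'$.
\end{itemize}
In each case, $|\xi_{k+1}|\le(s_k+\eta')/(s_k-1)+o(1)$. This is at most $3$ for small $\eta'$, since $s_k\ge s_e-o(1)$ and $s_e>\frac32$. Finally, $\|x^k\|_2\le(|\xi_k|+1+o(1))\sqrt n$.

iv) We use \eqref{eq:escape} with $s=s_e$. Let $k_2$ be the first index after $k_1$ with $|\Gamma(k_1,k_2)|<1$. By \eqref{eq:dilog}, $s_{k_2}\to s_*$.

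We claim that $\sum_{k_1\le l<k_2}|\Gamma(k_1,l)|^{-1}\le K$, with $K$ independent of $j$. All terms are at most one. Those with $s_l\le\frac74$ decrease geometrically, and those with $s_l\ge(2+s_*)/2$ increase geometrically. The remaining $O(\log n)$ terms are $n^{-\Omega(1)}$ by \eqref{eq:dilog}. This proves the claim. Now \eqref{eq:escape} and \eqref{eq:sum} give
\begin{equation}\label{eq:flight}
|\xi_k|=|\Gamma(k_0,k)|\,\Psi(w)\big(1+O(2^{-j})+o(1)\big),\qquad k_1\le k\le k_2 ,
\end{equation}
where the implied constant may depend on $\mathcal O'$ but not on $j$.

For large $j$, $|t_k|$ is thus as large as we wish throughout $[k_1,k_2]$, and the run stays regular. If \eqref{eq:IT} holds, then $\min_id_i\ge d_-/2>0$, and \eqref{eq:relay} gives $y^{k+1}=\sign(t_k)\sigma$ on this range. The sequence $\xi_k$ is bounded before $k_1$. It is also bounded after $k_2$, where $|m_k|\le1/(s_*-1)+o(1)<1$. By \eqref{eq:dilog} and \eqref{eq:flight}, its largest modulus is $n^{c_1/(2c)-1/2+o(1)}$. Since $\|x^k\|_2=(|\xi_k|+O(1))\sqrt n$, the proof is complete.
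\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:output}]
From now on $s=s_*$, $R=s-1$ and $\kappa=1+1/s$. The function $\Psi$ still belongs to the model at $s_e$.

\emph{Step 1: the last large oscillation.} Start the model \eqref{eq:model} from the state at time $k_2$, which is bounded for fixed $j$. Put $r_*=s/(s-2)$. While $|\xi|>s$, each step reverses the sign of $\xi$ and divides $|\xi|+r_*$ by $R$. Let $r\in(0,s]$ be the first value of $|\xi|$ that is at most $s$, and put
\[
\tau=\kappa r+1\in(1,s+2].
\]
Since $s+r_*=Rr_*$, the variable $\log(r+r_*)$ ranges over exactly one period of length $\log R$. By \eqref{eq:flight},
\[
\log(r+r_*)\equiv\log\Psi(w)+\log|\Gamma(k_0,k_2)|+O(2^{-j})+o(1)\pmod{\log R}.
\]
The second term on the right depends only on the graph and the penalties. We draw two conclusions, both uniform in its value.
\begin{enumerate}
\item[(a)] With probability as close to one as we wish, $\tau$ stays a fixed distance from any given finite set. Indeed, $\Psi$ has finitely many affine pieces on $\mathcal O'$, so the limiting law of $\log\Psi(w)$ on that event has bounded support and bounded density.
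\item[(b)] Each open subinterval of $(1,s+2)$ contains $\tau$ with probability bounded away from zero. Indeed, Lemma \ref{lem:tent}.ii gives a compact interval on which $\log\Psi$ sweeps a full period. The limiting density of $w$ is bounded below there, and $\mathcal O'$ can be chosen to omit an arbitrarily small part of this interval.
\end{enumerate}

\emph{Step 2: the values of $t$.} Number the steps so that $|\xi|=r$ at step $0$. By symmetry, assume $\xi=r$ there. For $\tau<s+2$, the model has $\beta=1$ at step $-1$, $\beta=-1$ at step $0$, and $\beta=1$ and $0<\xi<s$ afterwards. Substituting in \eqref{eq:model} gives
\begin{equation}\label{eq:ts}
t^{(-1)}<-(s+2),\qquad t^{(0)}=\tau,\qquad t^{(1)}=\frac{3-\tau}R,\qquad t^{(l+1)}=\frac{1-t^{(l)}}R\quad(l\ge1).
\end{equation}
For $l\ge1$ we have $t^{(l)}>-1$, and $t^{(l)}-1/s$ is multiplied by $-1/R$ at each step. Also $t^{(2)}<2$, and $t^{(2)}>1$ requires $\tau>3$. Hence
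\[
M:=\max_{l\ge0}t^{(l)}=\max\{\tau,(3-\tau)/R\}.
\]

Only finitely many $\tau$ make some $t^{(l)}$ equal to $1$. By (a), we may keep $\tau$ away from these values and from $1$ and $s+2$. The run then tracks \eqref{eq:ts} for any fixed number of steps. After enough steps, $|e_k|$ is small and $|t_k|<1-K\delta$. From then on, by induction, the type remains $1$ and $e_{k+1}=m_k(e_k+o(1))$, with $|m_k|\le1/R+o(1)$. So all later $t_k$ lie in $[-\eta,1/s+\eta]$, where $\eta$ is as small as we wish.

\emph{Step 3: the final labels.} Call node $i$ \emph{right} if $y_i=\sigma_i$, and \emph{wrong} otherwise. By \eqref{eq:relay}, a step makes it right if $td_i>1$, makes it wrong if $td_i<-1$, and otherwise leaves it unchanged, up to $o(1)$ in these inequalities. Nodes outside $B$ end right. So the output is exact if and only if every node ends right. We use Lemma \ref{lem:range} in each of the following three cases.

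If $Md_-<1$, the output is not exact. There are nodes with $d_i$ slightly below $1/M$. Since $M<s+2$, step $-1$ makes them wrong, and no later step makes them right.

If $Md_->1$ and $\tau<\tau_+$, the output is exact. All nodes are right after the step that attains $M$. A later negative value $-X$ changes no node if $X<1/d_+$. If $X<1/(s-2)$, then the next value $(1+X)/R$ exceeds $X$ and restores every changed node. For $s\le3$ the second condition always holds, since $X<1$. For $s>3$, \eqref{eq:ts} shows that only $t^{(1)}$ can be negative. Then $X=(\tau-3)/R$, and $\tau<\tau_+$ says exactly that one of the two conditions holds.

If $\tau>\tau_+$, the output is not exact. Here $s>3$, and $X=(\tau-3)/R$ exceeds both $1/d_+$ and $1/(s-2)$. There are nodes with $d_i$ slightly above $1/X$, and step $1$ makes them wrong. All later values of $t$ are at most $(1+X)/R+o(1)<X$, so these nodes stay wrong.

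\emph{Step 4: the three regimes.} Suppose $d_-<1/\tau_+$. Every $\tau\le\tau_+$ has $M\le\tau_+<1/d_-$, so every $\tau$ falls in one of the two failing cases. This proves i.

Suppose $d_->s/3$. Then $s<3$ and $\tau_+=s+2$. Averaging $\tau$ and $(3-\tau)/R$ with weights $1$ and $R$ gives $M\ge3/s>1/d_-$. This proves iii.

Suppose $1/\tau_+<d_-<s/3$. Values of $\tau$ slightly below $\tau_+$ succeed. If $s>3$, values in $(\tau_+,s+2)$ fail. If $s\le3$, values slightly above $3/s$ have $M=\tau<1/d_-$ and fail. By (b), both outcomes have probability bounded away from zero. This proves ii.
\end{proof}

\section{Recovery analysis for the delayed schedule}\label{sec:delay}

\begin{proof}[Proof of Theorem \ref{thm:delay}]
The schedule \eqref{eq:delay} satisfies Assumption \ref{ass}, and $k_0=(D_u+o(1))\log n$. So \eqref{eq:escape} applies with $s=u$. With probability as close to one as we wish, $|\xi_{k_1}|$ is therefore bounded and exceeds any prescribed constant.

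Put $X_k=|\Gamma(k_1,k)|$ and $h=\log\alpha$. Since $D>D_u$, we have $\log X_{k_d}=\Theta(\log n)$, and this quantity does not depend on $U$. Uniformly in $U$,
\[
\log X_{k_d+l}=\log X_{k_d}-\sum_{i<l}\log(s_{k_d+i}-1)=\log X_{k_d}-\tfrac12hl^2+O(l).
\]
Given the graph, only $O(1)$ values of $l$ can therefore satisfy $|\log X_{k_d+l}|\le\log\log n$ for some $U$, and they are all of order $\sqrt{\log n}$. The derivative of $\log X_{k_d+l}$ in $U$ is at most $-hl$. So each of these values satisfies the inequality with probability $O(\log\log n/\sqrt{\log n})$.

Let $k_2$ be the first index after $k_1$ with $X_{k_2}<1$. We have shown that w.h.p.
\[
k_2=k_d+\Theta(\sqrt{\log n}),\qquad X_{k_2-1}\ge\log n,\qquad X_{k_2}\le1/\log n .
\]

The sequence $X_k$ first increases and then decreases. It grows geometrically on $[k_1,k_d]$ and is at least $\log n$ on $[k_d,k_2-1]$. Thus $\sum_{k_1\le l<k_2}1/X_l\le K$. Also, $s_l/X_l=s_l|m_l|/X_{l+1}\le K/X_{l+1}$. Equation \eqref{eq:sum} now gives
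\[
|\xi_k|=X_k\big(|\xi_{k_1}|+O(1)\big),\qquad k_1\le k<k_2 ,
\]
with an implied constant independent of $j$. So $|t_k|$ is large on this range, and the run stays regular. Since $d_->0$, equation \eqref{eq:relay} gives $y^{k_2}=\pm\sigma$.

By \eqref{eq:xi}, $|e_{k_2}|\le2|m_{k_2-1}\xi_{k_2-1}|=O(X_{k_2}|\xi_{k_1}|)=o(1)$. Since $s_{k_2}\to\infty$, we get $t_{k_2}=o(1)$, and \eqref{eq:relay} gives $y^{k_2+1}=y^{k_2}$. While $y^k$ is unchanged, $|e_k|$ decreases and $t_k$ remains $o(1)$. By induction, $y^k=y^{k_2}$ for all $k\ge k_2$.
\end{proof}

\end{document}
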